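# Tight approximation for unconstrained weakly submodular minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodularity ratio is the standard measure of approximate submodularity in maximization, where it gives dimension-free guarantees. For minimizing a cost minus a revenue, El Halabi and Jegelka obtained dimension-free guarantees under the stronger weak diminishing returns property. We determine how far their result extends. Suppose that the cost has submodularity ratio $\gamma_F$, the revenue has supermodularity ratio $\gamma_G$, and there are $d$ elements. With an oracle for the difference alone, no finite approximation is possible once either ratio is below one. With separate oracles, the best ratio between the cost and revenue factors is of order $(1+(1-\gamma_F)d)(1+(1-\gamma_G)d)$, as long as this quantity is $O(d/\log d)$. Beyond that point, the trivial $O(d)$ ratio is optimal up to a logarithmic factor, and up to a constant for fixed $\gamma_F,\gamma_G<1$. Our upper bound uses new randomized approximate subgradients, and our lower bound is unconditional.

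## 1 Introduction

Selecting a set that balances a cost against a revenue is a basic task in machine learning. It can be done exactly in polynomial time when the cost is submodular and the revenue is supermodular. In practice these properties often hold only approximately, and two relaxations are common. *Weak DR-submodularity* (Lehmann et al., 2006) relaxes diminishing returns (DR), by comparing the gains of one element at two nested sets. The more general *weak submodularity*, measured by the submodularity ratio $\gamma$ (Das & Kempe, 2011), compares the gain of a set with the gains of its elements.

For maximization under a cardinality constraint, the more general notion suffices. The greedy algorithm achieves $1-e^{-\gamma}$, and this is optimal (Das & Kempe, 2011; Harshaw et al., 2019). This raises the question: *What does the submodularity ratio guarantee for minimization?*

The closest work is that of El Halabi & Jegelka (2020), on the problem

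$$\min_{S\subseteq V}\; H(S):=F(S)-G(S), \tag{1}$$

with $F$ and $G$ normalized and non-decreasing. If $F$ is $\alpha$-weakly DR-submodular and $G$ is $\beta$-weakly DR-supermodular, they show that the projected subgradient method (PGM) finds a set of value at most $F(S^*)/\alpha-\beta G(S^*)+\epsilon$, using only an oracle for $H$. They record the inclusions between the function classes (their Figure 1), and note that their guarantee does not directly apply under the weaker assumptions (their Section 4.1). To our knowledge, it has remained unknown whether this is a limitation of the analysis, the algorithm, or the problem.

Other results do not settle the matter. The online extension of Lin et al. (2022) keeps the DR assumptions. Work on minimizing a ratio of set functions imposes submodularity or curvature bounds on the cost (Bai et al., 2016; Qian et al., 2017; Wang et al., 2019). Additive violations of submodularity (Chierichetti et al., 2020) and pointwise closeness to a submodular function (Horel & Singer, 2016) define different classes.

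We study Problem (1) when $F$ is $\gamma_F$-weakly submodular and $G$ is $\gamma_G$-weakly supermodular. We seek bounds of the form $aF(S^*)-bG(S^*)+\epsilon$. Such a bound can improve on the empty set only if $G(S^*)/F(S^*)>a/b$, so we measure its quality by the *ratio* $a/b$. With $d=|V|$, the answer is governed by

$$P=\bigl(1+(1-\gamma_F)d\bigr)\bigl(1+(1-\gamma_G)d\bigr).$$

We prove the following.

- With an oracle for $H$ alone, no finite ratio is efficiently achievable if $\gamma_F<1$ or $\gamma_G<1$, however close to one they are (Proposition 1).
- With separate oracles, a stochastic variant of PGM achieves the ratio $O(P)$ (Theorem 1).
- Improving on this by more than a constant factor takes a number of queries exponential in $d/P$ (Theorem 2). Hence a constant ratio is achievable *if and only if* both parameters are $1-O(1/d)$.
- For fixed $\gamma_F,\gamma_G<1$, the best ratio is $\Theta(d)$, and it is attained by thresholding the singleton costs (Corollary 1).

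## 2 Preliminaries

**Notation.** The ground set is $V=\{1,\dots,d\}$. We write $F(B\mid A)=F(A\cup B)-F(A)$ and $F(i\mid A)=F(\{i\}\mid A)$. For $\kappa\in\mathbb R^d$, we let $\kappa(A)=\sum_{i\in A}\kappa_i$. The indicator vector of $A$ is $\mathbf 1_A$, and $u_+=\max\{u,0\}$. Throughout, $F$ and $G$ are non-decreasing and vanish at $\emptyset$.

**Set function classes.** We use the following notions (Das & Kempe, 2011; Bogunovic et al., 2018).

**Definition 1 (Weak sub/supermodularity).** Let $\gamma\in(0,1]$. The function $F$ is *$\gamma$-weakly submodular*, respectively $G$ is *$\gamma$-weakly supermodular*, if for all disjoint $A,B\subseteq V$,

$$\sum_{i\in B}F(i\mid A)\ge\gamma F(B\mid A),\qquad\text{respectively}\qquad G(B\mid A)\ge\gamma\sum_{i\in B}G(i\mid A).$$

The classes grow as $\gamma$ decreases, and $\gamma=1$ gives the submodular and supermodular functions. The DR versions require $F(i\mid A)\ge\alpha F(i\mid B)$ and $G(i\mid B)\ge\beta G(i\mid A)$ for $A\subseteq B$ and $i\notin B$. They imply Definition 1 with $\gamma=\alpha$ and $\gamma=\beta$.

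**Submodular minimization.** On $[0,1]^d$, the Lovász extension of a normalized set function $F$ is

$$f_L(s)=\int_0^1F(\{j:s_j\ge\lambda\})\,\mathrm d\lambda .$$

The *greedy vector* $\kappa$ of $F$ at $s$ lists the marginal gains obtained by adding elements in decreasing order of $s$. It satisfies $\kappa^\top s=f_L(s)$. If $F$ is submodular, whether monotone or not, then also $\kappa(A)\le F(A)$ for all $A$ (Edmonds, 1970). The inequality is reversed for supermodular functions.

**Guarantees.** An algorithm has an *$(a,b)$-guarantee* if, given $\epsilon>0$, it returns $\hat S$ with

$$\mathbb E\,H(\hat S)\le aF(S^*)-bG(S^*)+\epsilon$$

for every minimizer $S^*$ of $H$. The factors may depend on $d,\gamma_F,\gamma_G$, which the algorithm knows. A ratio $a/b$ is *efficiently achievable* if this holds with $b\ge1/\mathrm{poly}(d)$ and a number of queries polynomial in $d$ and $(F(V)+G(V))/\epsilon$.

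## 3 Weakly submodular minimization

We first show that the oracle model of El Halabi and Jegelka is too weak for these classes.

**Proposition 1.** *Let $\gamma\in(0,1)$ and $\emptyset\ne C\subseteq V$. Let $H(C)=-1$, and $H(S)=0$ for $S\neq C$. Then $H=F-G$, with $F(C)=0$ and $G(C)=1$, in each of the following ways:*

1. *$F$ is modular and $G$ is $\gamma$-weakly supermodular;*
2. *$F$ is $\gamma$-weakly submodular and $G$ is supermodular.*

For a uniformly random nonempty $C$, an algorithm making $Q$ queries to $H$ has $\mathbb E H(\hat S)\ge-(Q+1)/(2^d-1)$. An $(a,b)$-guarantee therefore needs $Q+1\ge(b-\epsilon)(2^d-1)$, whatever the value of $a$. In particular, ordinary PGM has no guarantee here.

From now on we assume separate value oracles for $F$ and $G$. Unless stated otherwise, $\gamma_F,\gamma_G\in[1/2,1]$. We set

$$\delta_F=1-\gamma_F,\qquad \delta_G=1-\gamma_G,\qquad K_F=\delta_Fd,\qquad K_G=\delta_Gd,$$

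so that $P=(1+K_F)(1+K_G)$. Complete proofs are in Appendix A.

### 3.1 Approximate subgradients

El Halabi and Jegelka observed that PGM only needs a linear function that matches the Lovász extension at the current point and approximately bounds the objective at all sets. We keep this framework. Greedy vectors no longer have the second property, so we construct a replacement for each of $F$ and $G$.

**Lemma 1 (Cost).** *Let $a=1+11K_F$. Given $s\in[0,1]^d$, one can sample with $O(d)$ queries a vector $\kappa^F$ with $\|\kappa^F\|_\infty\le aF(V)$ such that*

$$\mathbb E\,(\kappa^F)^\top s\ge f_L(s),\qquad \kappa^F(A)\le aF(A)\quad\text{for all }A\subseteq V.$$

The proof restricts $F$ to a random set of about $1/(2\delta_F)$ elements, on which $(1-\delta_F|S|)F(S)$ is exactly submodular. This is a multiplicative analogue of repairing submodularity by adding a concave function of $|S|$ (Iyer & Bilmes, 2012; Chierichetti et al., 2020).

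**Lemma 2 (Revenue).** *Let $b=1/(1+c_0K_G)$, where $c_0$ is an absolute constant. Given $s\in[0,1]^d$, one can sample with $O(d)$ queries a vector $\kappa^G$ with $\|\kappa^G\|_\infty\le G(V)$ such that*

$$(\kappa^G)^\top s\le g_L(s),\qquad \mathbb E\,\kappa^G(A)\ge b\,G(A)\quad\text{for all }A\subseteq V.$$

This is the harder of the two lemmas, since subsampling can destroy all of the revenue. We instead take marginal gains along a randomly delayed greedy order, and add the correction $\delta_G\,g_L(s)/s_i$ to coordinate $i$.

The analysis must control how much the gain of $i$ drops as other elements arrive. Applying Definition 1 once per element loses a factor exponential in $K_G$. We apply it to $O(1/\delta_G)$ random batches, whose errors telescope in expectation. Random-order marginals, and their description through the multilinear extension, go back to Shapley (1953) and Owen (1972).

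### 3.2 Algorithm and approximation guarantees

Start from any $s^1\in[0,1]^d$. At iteration $t$, sample $\kappa^F$ and $\kappa^G$ at $s^t$, and set

$$s^{t+1}=\Pi_{[0,1]^d}\Bigl(s^t-\frac{\kappa^F-\kappa^G}{L\sqrt T}\Bigr),\qquad L=aF(V)+G(V),$$

where $\Pi$ is Euclidean projection. (If $L=0$, return $\emptyset$.) Return the set $\hat S$ of smallest $H$ value among $\emptyset$ and the superlevel sets of $s^1,\dots,s^T$.

**Theorem 1.** *This algorithm makes $O(dT)$ queries, and for every $A\subseteq V$,*

$$\mathbb E\,H(\hat S)\le(1+11K_F)\,F(A)-\frac{G(A)}{1+c_0K_G}+\frac{dL}{\sqrt T}.$$

At $\gamma_F=\gamma_G=1$ this is submodular minimization to arbitrary accuracy. The theorem also covers functions that satisfy the DR conditions for no positive parameter, such as those constructed for Proposition 1 when $C\ne V$.

When $P$ is large, a much simpler rule is better.

**Proposition 2.** *Let $\gamma_F\in(0,1]$, and let $G$ be any normalized non-decreasing function. The best set $\hat S$ among $\emptyset$ and the sets $\{j:F(\{j\})\le F(\{i\})\}$, $i\in V$, satisfies $H(\hat S)\le(d/\gamma_F)F(A)-G(A)$ for every $A$.*

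### 3.3 Inapproximability result

We now show that both losses in Theorem 1 are necessary, and that they multiply.

**Theorem 2.** *Suppose $P\le d/4$. There is a distribution over instances of Problem (1), with $F$ being $\gamma_F$-weakly submodular, $G$ being $\gamma_G$-weakly supermodular, and $F(V)=G(V)=d$, such that:*

1. *Every instance has a minimizer $S^*$, unique if $P>1$, with $G(S^*)\ge1$ and $G(S^*)\ge\rho F(S^*)$, where*
$$\rho=\Bigl(1+\frac{K_F}{128}\Bigr)\Bigl(1+\frac{K_G}{128}\Bigr).$$
2. *Any algorithm, possibly randomized, that makes $Q$ queries to $F$ and $G$ returns a set of negative value with probability at most*
$$\pi=(Q+1)\,2^{-d/(16P)}.$$

*Moreover, $G(S)=|S|$ if $\gamma_G=1$, and $F(S)=|S|$ if $\gamma_F=1$.*

*Proof sketch.* We hide a random set $C$, as in Feige et al. (2011) and Svitkina & Fleischer (2011). Let $z(S)=|S\cap C|-q|S\setminus C|$, and put

$$F(S)=|S|-\psi_F(z(S)),\qquad G(S)=|S|+\psi_G(z(S)),$$

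where $\psi_F,\psi_G$ are convex and vanish below a threshold that a query is unlikely to reach. By convexity, the violation of Definition 1 is only a discretization error, which grows linearly in $|B|$. Each outside element may therefore change the marginals inside $C$ by an amount of order $1-\gamma$. Over the whole ground set, these changes add up to order $(1-\gamma)d$. ∎

Other parameters in the same construction match Proposition 2.

**Proposition 3.** *Let $d\ge16$, $\delta_F>0$, $\delta_G\ge1/\sqrt d$ and $\tau>0$. Without any assumption on $P$, the conclusion of Theorem 2 holds with*

$$\rho=\frac{d}{256(\tau+1/\delta_F)},\qquad \pi=(Q+1)\bigl(d^{-\tau/3}+2^{-\sqrt d/4}\bigr).$$

**Corollary 1.** *The best efficiently achievable ratio is:*

- *$\Theta(P)$, if $P\le d/\log d$;*
- *between $\Omega(d/\log d)$ and $2d$, if $P>d/\log d$;*
- *$\Theta(d)$, for any fixed $\gamma_F,\gamma_G\in(0,1)$.*

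*The constants in the lower bounds depend on the polynomials in the definition of efficiency.*

Thus, already at $\gamma_F=\gamma_G=1-1/\sqrt d$, no efficient algorithm beats thresholding by more than a logarithmic factor.

**Remark 1.** The hardness relies on the assumptions being one-sided, as they are in the guarantee of El Halabi and Jegelka. If $G$ is also $\lambda$-weakly submodular, then $\kappa^G_i=\gamma_GG(\{i\})$ satisfies Lemma 2 with $b=\gamma_G\lambda$, by Definition 1 at $A=\emptyset$. This applies to support selection with a smooth, strongly convex loss (Elenberg et al., 2018; Bogunovic et al., 2018).

## 4 Conclusion

Replacing weak DR-submodularity by weak submodularity magnifies the deviation from submodularity by the size of the ground set, separately for the cost and the revenue. We proved this by matching upper and lower bounds, and showed that separate oracles are necessary. Two gaps remain. We have not optimized the absolute constants, and for non-constant parameters with $P>d/\log d$ our bounds can differ by a factor of order $\log d$.

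## A Proofs for Section 3

**Proof of Proposition 1.** Let $\delta=1-\gamma$ and $M=1/\delta$. It suffices to check Definition 1 for disjoint $A,B$ with $|B|\ge2$. Write $n_+=|B\cap C|$ and $n_-=|B\setminus C|$.

*Part 1.* Take $F(S)=M|S\setminus C|$ and $G(S)=F(S)+\mathbb 1[S=C]$. Both are normalized and non-decreasing, since $M\ge1$.

- If $n_-=0$, then $G(i\mid A)=0$ for every $i\in B$.
- If $n_-\ge1$ and $A=C$, then $G(B\mid A)=Mn_--1\ge(M-1)n_-=\sum_{i\in B}G(i\mid A)$.
- If $n_-\ge1$ and $A\ne C$, then $G(B\mid A)=Mn_-$, and $\sum_{i\in B}G(i\mid A)\le Mn_-+1\le Mn_-/\gamma$.

*Part 2.* Define

$$W(S)=M\,|S\setminus C|\,\bigl(|S\cap C|+1+Md\bigr),$$

and take $F(S)=W(S)+\mathbb 1[S\supsetneq C]$ and $G(S)=W(S)+\mathbb 1[S\supseteq C]$. Both are normalized and non-decreasing, and $G$ is supermodular. If $A\cup B\subseteq C$, then $F(B\mid A)=0$. Otherwise we use

$$F(B\mid A)-\sum_{i\in B}F(i\mid A)\le1+Mn_+n_- ,$$

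and show that the right side is at most $\delta F(B\mid A)$. If $n_-\ge1$, then $\delta F(B\mid A)\ge(1+Md)n_-$. If $n_-=0$, then $A\not\subseteq C$, so $\delta F(B\mid A)\ge n_+\ge1$. ∎

### A.1 Proofs for Section 3.1

**Proof of Lemma 1.** We drop the subscript $F$. Let $m=d$ if $K\le1/2$, and $m=\lfloor1/(2\delta)\rfloor$ otherwise. For a uniformly random $m$-element set $U$, define

$$F_U(S)=\omega_{|S\cap U|}\,F(S\cap U),\qquad \omega_k=1-\delta k .$$

Then $0\le F_U\le F$. We claim that $F_U$ is submodular. Take $A\subseteq U$ with $|A|=k$, and distinct $i,j\in U\setminus A$. Since $\omega$ is affine,

$$\begin{aligned}
F_U(i\mid A\cup\{j\})-F_U(i\mid A)&=\omega_{k+2}F(\{i,j\}\mid A)-\omega_{k+1}\bigl(F(i\mid A)+F(j\mid A)\bigr)\\
&\le(\omega_{k+2}-\gamma\omega_{k+1})F(\{i,j\}\mid A).
\end{aligned}$$

The coefficient equals $-\delta(1-\omega_{k+1})\le0$, which proves the claim.

Next we show that $a\,\mathbb EF_U(S)\ge F(S)$ for every $S$. If $K\le1/2$, then $F_U\ge(1-K)F\ge F/(1+2K)$.

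For $K>1/2$, we adapt the sampling lemma of Feige et al. (2011). Let $U_k$ consist of the first $k$ elements of a random permutation of $V$, and put $u_k=\mathbb EF(S\cap U_k)$. Then

$$u_{k+1}-u_k=\frac1{d-k}\,\mathbb E\sum_{i\in S\setminus U_k}F(i\mid S\cap U_k)\ge\frac{\gamma}{d-k}\bigl(F(S)-u_k\bigr).$$

Induction gives $u_k\ge\gamma(k/d)F(S)$. Since $\delta m\in[1/4,1/2]$,

$$\mathbb EF_U(S)\ge(1-\delta m)\,\frac{\gamma\,\delta m}{K}\,F(S)\ge\frac{3F(S)}{32K}\ge\frac{F(S)}a .$$

Let $\kappa^F$ be $a$ times the greedy vector of $F_U$ at $s$. Its entries are at most $aF(V)$ in absolute value, and $\kappa^F(A)\le aF_U(A)\le aF(A)$. Finally, $\mathbb E(\kappa^F)^\top s$ is the Lovász extension of $a\,\mathbb EF_U$ at $s$, so it is at least $f_L(s)$. ∎

For the rest of this subsection we drop the subscript $G$. Let $\bar g(x)=\mathbb E\,G(X)$ be the multilinear extension, where $X$ contains each $j$ independently with probability $x_j$. Its partial derivatives are nonnegative. The next lemma bounds how fast they can decrease.

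**Lemma 3.** *Let $x\le y$ in $[0,1]^d$.*

*(a) We have $e(x,y):=\bar g(y)-\bar g(x)-\gamma\nabla\bar g(x)^\top(y-x)\ge0$.*

*Suppose further that $x_i=y_i=0$, and put $\Delta=\bar g(y)-\bar g(x)$.*

*(b) We have $\partial_i\bar g(x)\le(1+2\delta)\bigl(\partial_i\bar g(y)+e(x,y)\bigr)$.*

*(c) If $x$ and $y$ differ only in coordinate $j$, with $x_j=1-\eta$ and $y_j=1$, then*
$$\partial_i\bar g(x)\le(1+2\delta\eta)\bigl(\partial_i\bar g(y)+2\delta\Delta\bigr).$$

*(d) If $\nabla\bar g(w)^\top(y-x)\le D$ for all $w$ on the segment $[x,y]$, then for every integer $N\ge1$,*
$$\partial_i\bar g(x)\le(1+2\delta)^{N+1}\bigl(\partial_i\bar g(y)+\delta\Delta+D/N\bigr).$$

*Proof.* (a) Couple random sets $X\subseteq Y$ with marginals $x$ and $y$, independently across coordinates. Then $\mathbb E\sum_{j\in Y\setminus X}G(j\mid X)=\nabla\bar g(x)^\top(y-x)$. Apply Definition 1 to $X$ and $Y\setminus X$, and take expectations.

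(b) By (a) and multilinearity,

$$0\le e(x,y+\mathbf 1_{\{i\}})=e(x,y)+\partial_i\bar g(y)-\gamma\,\partial_i\bar g(x).$$

Now use $1/\gamma\le1+2\delta$.

(c) Let $x^0$ be $x$ with coordinate $j$ set to zero. Then $e(x^0,y)=\delta\,\partial_j\bar g(y)$, so (b) gives

$$\partial_i\bar g(x^0)\le(1+2\delta)\partial_i\bar g(y)+2\delta\,\partial_j\bar g(y).$$

Substitute this into $\partial_i\bar g(x)=(1-\eta)\partial_i\bar g(y)+\eta\,\partial_i\bar g(x^0)$, and use $\Delta=\eta\,\partial_j\bar g(y)$.

(d) Let $u(\lambda)=\bar g(x+\lambda(y-x))$, so that $0\le u'\le D$. For $\xi\in[0,1]$, apply (b) to the $N+1$ steps between the parameter values

$$0,\quad \frac{\xi}{N},\quad \frac{1+\xi}{N},\quad\dots,\quad\frac{N-1+\xi}{N},\quad 1 .$$

The errors $e$ of these steps are nonnegative, and their sum is at most $\Delta-\frac\gamma N\sum_{k=0}^{N-2}u'\bigl(\frac{k+\xi}N\bigr)$. The average of this bound over uniform $\xi$ is

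$$\Delta-\gamma\bigl(u(1-\tfrac1N)-u(0)\bigr)=\delta\Delta+\gamma\bigl(u(1)-u(1-\tfrac1N)\bigr)\le\delta\Delta+D/N. \qquad ∎$$

**Proof of Lemma 2.** Suppose first that $K\le1$, and let $G^\sharp(S)=\gamma^{d-|S|}G(S)$. For distinct $i,j\notin A$, the difference $G^\sharp(i\mid A\cup\{j\})-G^\sharp(i\mid A)$ equals

$$\gamma^{d-|A|-2}\Bigl[G(\{i,j\}\mid A)-\gamma\bigl(G(i\mid A)+G(j\mid A)\bigr)+\delta^2G(A)\Bigr]\ge0 .$$

So $G^\sharp$ is supermodular. Also $G\ge G^\sharp\ge\gamma^dG\ge4^{-K}G\ge G/(1+3K)$. The greedy vector of $G^\sharp$ at $s$ therefore has all the required properties.

Now let $K>1$, and put $r=\lceil\log_4K\rceil\ge1$ and $\eta=4^{-r}\le1/K$.

*Step 1: the vector.* For each $j$ with $s_j>0$, let $\ell_j=\lceil\log_2(1/s_j)\rceil$. We assign these elements independent arrival times $\theta_j$, as follows.

- Element $j$ is *active* in rounds $t=\ell_j+1,\dots,\ell_j+r$.
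- In each such round, if it has not yet arrived, it arrives with probability $3/4$, at a uniformly random time in $(t-1,t)$.
- If all $r$ attempts fail, which has probability $\eta$, it arrives at time $\ell_j+r$.

Elements with $s_j=0$ never arrive. Order the others by arrival time, breaking ties by index. Let $B_i$ be the set of predecessors of $i$, and let $R_t=\{j:\theta_j\le t\}$. Define

$$\kappa^G_i=\frac1{5K}\Bigl(G(i\mid B_i)+\min\Bigl\{\frac{\delta\,g_L(s)}{s_i},\,G(V)\Bigr\}\Bigr)\quad\text{if }s_i>0,$$

and $\kappa^G_i=G(V)/(5K)$ if $s_i=0$. All entries lie in $[0,G(V)]$.

*Step 2: the bound at $s$.* For an integer $t\ge1$, every $j\in R_t$ has $\ell_j\le t-1$, and hence $s_j\ge2^{1-t}$. Therefore

$$\sum_{t\ge1}2^{-t}G(R_t)\le\sum_{t\ge1}\int_{2^{-t}}^{2^{1-t}}G(\{j:s_j\ge\lambda\})\,\mathrm d\lambda=g_L(s). \tag{2}$$

Every $i\in R_t\setminus R_{t-1}$ has $\ell_i\ge t-r$, and hence $s_i\le2^{r+1-t}$. The gains $G(i\mid B_i)$ of these elements sum to at most $G(R_t)$. By (2),

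$$\sum_{i:s_i>0}s_iG(i\mid B_i)\le2^{r+1}g_L(s)\le4K\,g_L(s).$$

The correction terms, weighted by $s_i$, sum to at most $Kg_L(s)$. So $(\kappa^G)^\top s\le g_L(s)$.

*Step 3: a starting round for $A$.* Fix $A$. We may assume that $G(A)>0$, and that every $i\in A$ has $s_i>0$ and $\delta g_L(s)/s_i\le G(V)$. Otherwise $\kappa^G(A)\ge G(A)/(5K)$ is immediate.

Let $M_t=\mathbb E\,G(A\cup R_t)$, which is non-decreasing in $t$. Let $t_0\ge0$ be the largest integer $t$ with $M_t\ge2\,\mathbb E\,G(R_t)$. It exists, because the inequality holds at $t=0$ and fails once $R_t$ surely contains $A$. This choice and (2) give

$$G(A)\le M_{t_0}\le2\,\mathbb E\,G(A\mid R_{t_0}),\qquad\sum_{t>t_0}2^{-t}M_t\le2g_L(s). \tag{3}$$

With $A_i=A\cap B_i$, telescoping along the arrival order gives

$$G(A\mid R_{t_0})=\sum_{i\in A:\ \theta_i>t_0}G(i\mid R_{t_0}\cup A_i). \tag{4}$$

*Step 4: comparing marginal gains.* Condition on $(\theta_j)_{j\in A}$, and write $\mathbb E'$ for the conditional expectation. Fix $i\in A$ with $\theta_i>t_0$, and let $t_1=\lceil\theta_i\rceil$. We claim that

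$$\mathbb E'G(i\mid R_{t_0}\cup A_i)\le \mathrm e^8\Bigl(\mathbb E'G(i\mid B_i)+72\,\delta\,2^{t_1}g_L(s)\Bigr). \tag{5}$$

For real $t\ge0$, define $x(t)\in[0,1]^d$ by

$$x_j(t)=\mathbb 1[j\in A_i]\ \text{ for } j\in A,\qquad x_j(t)=\Pr[\theta_j\le t]\ \text{ for } j\notin A .$$

This path is non-decreasing, has $x_i(t)=0$, and is affine on $[t-1,t)$ for each integer $t\ge1$. Each coordinate jumps at most once, at an integer time, from $1-\eta$ to $1$. Since $x(t)$ is dominated by the marginals of $A\cup R_t$, we have $\bar g(x(t))\le M_t$.

The left side of (5) is $\partial_i\bar g(x(t_0))$, because $A\cap R_{t_0}\subseteq A_i$. Likewise, $\mathbb E'G(i\mid B_i)=\partial_i\bar g(x^{\rm end})$, where $x^{\rm end}$ is obtained from the left limit $x(\theta_i^-)$ by performing the jumps at time $\theta_i$, if any, of the coordinates $j<i$.

Choose the integer $J\ge1$ with $1/(2\delta)<2^J\le1/\delta$, and set $t'=\max\{t_0,t_1-J\}$. We move from $x(t_0)$ to $x^{\rm end}$ as follows.

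- If $t'>t_0$, go directly to $x(t')$, using Lemma 3(b).
- For each $t=t'+1,\dots,t_1$, follow the affine piece from $x(t-1)$ to $x(\min\{t,\theta_i\}^-)$, using Lemma 3(d) with $N_t=2^{J-t_1+t}$. Then perform the jumps at time $t$ one by one, using Lemma 3(c). In the last round, perform only the jumps needed to reach $x^{\rm end}$.

Each move has a factor at least one and a nonnegative error. Hence $\partial_i\bar g(x(t_0))$ is at most the product of the factors, times the sum of $\partial_i\bar g(x^{\rm end})$ and all the errors.

The $N_t$ are distinct members of $\{2,4,\dots,2^J\}$. So the product of the factors is at most

$$\exp\Bigl(2\delta\Bigl(1+\sum_t(N_t+1)+\eta d\Bigr)\Bigr)\le\exp\bigl(2\delta(3\cdot2^J+1/\delta)\bigr)\le \mathrm e^8 .$$

To bound the errors, we need a value of $D$ for round $t$. Let $v=x(t^-)-x(t-1)$. If $v_j>0$, then $j$ is active in round $t$, and $1-x_j(t^-)=v_j/3$. Given that such a $j$ has not arrived before time $t$, it arrives by time $t+1$ with probability at least $3/4$. Thus every point $w$ of the affine piece satisfies $x(t+1)-w\ge v/4$. By Lemma 3(a),

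$$\nabla\bar g(w)^\top v\le\frac4\gamma\,\bar g(x(t+1))\le8M_{t+1}.$$

The displacement along the piece is at most $v$, so we may take $D=8M_{t+1}$.

The increments $\Delta$ within round $t$ sum to at most $M_t$. Using $2^{-J}\le2\delta$, the errors of that round sum to at most

$$2\delta M_t+\frac{8M_{t+1}}{N_t}\le18\,\delta\,2^{t_1-t}M_{t+1}=36\,\delta\,2^{t_1}\cdot2^{-(t+1)}M_{t+1}.$$

The initial move occurs only if $t'=t_1-J>t_0$. Its error is at most $M_{t'}\le2\delta\,2^{t_1}\cdot2^{-t'}M_{t'}$. The indices of $M$ in these final bounds are distinct and exceed $t_0$. By (3), all the errors sum to at most $72\,\delta\,2^{t_1}g_L(s)$. This proves (5).

*Step 5: conclusion.* Since $\Pr[\lceil\theta_i\rceil=\ell_i+k]\le4^{1-k}$ for $k\ge1$, we have $\mathbb E\,2^{\lceil\theta_i\rceil}\le4\cdot2^{\ell_i}\le8/s_i$. Combining (3), (4) and (5) gives

$$G(A)\le2\mathrm e^8\sum_{i\in A}\Bigl(\mathbb E\,G(i\mid B_i)+576\,\frac{\delta\,g_L(s)}{s_i}\Bigr)\le5760\,\mathrm e^8K\;\mathbb E\,\kappa^G(A).$$

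The lemma holds with $c_0=5760\,\mathrm e^8$. ∎

### A.2 Proofs for Section 3.2

**Proof of Theorem 1.** Let $\kappa^t$ be the vector $\kappa^F-\kappa^G$ used at iteration $t$, so $\|\kappa^t\|_2^2\le dL^2$. Projection onto the cube does not increase the distance to $\mathbf 1_A$. Hence

$$(\kappa^t)^\top(s^t-\mathbf 1_A)\le\frac{L\sqrt T}2\Bigl(\|s^t-\mathbf 1_A\|_2^2-\|s^{t+1}-\mathbf 1_A\|_2^2\Bigr)+\frac{dL}{2\sqrt T}.$$

The right sides sum to at most $dL\sqrt T$. By Lemmas 1 and 2, the expectation of the left side given $s^t$ is at least $h_L(s^t)-aF(A)+bG(A)$. Finally, $h_L(s^t)$ is an average of $H$ over candidate sets, so $h_L(s^t)\ge H(\hat S)$. Take expectations, sum over $t$, and divide by $T$. ∎

**Proof of Proposition 2.** The case $A=\emptyset$ is clear. Otherwise, let $i\in A$ maximize $F(\{i\})$, and let $S=\{j:F(\{j\})\le F(\{i\})\}$. Then $S\supseteq A$, so $G(S)\ge G(A)$. Also $\gamma_FF(S)\le\sum_{j\in S}F(\{j\})\le dF(A)$. ∎

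### A.3 Proofs for Section 3.3

For $C\subseteq V$ and $q\in(0,1]$, let $z_q(S)=|S\cap C|-q|S\setminus C|$.

**Lemma 4.** *Let $\psi:\mathbb R\to\mathbb R$ be convex with $c$-Lipschitz derivative, and let $\Psi=\psi\circ z_q$. For all disjoint $A,B$,*

$$\Psi(B\mid A)\ge\sum_{i\in B}\Psi(i\mid A)-2cq\,|B\setminus C| .$$

*Proof.* Put $z=z_q(A)$, $n_+=|B\cap C|$, $n_-=|B\setminus C|$, $w=n_+-qn_-$ and $\sigma=\psi(z+1)-\psi(z)$. We have

$$\sigma-\frac{\psi(z)-\psi(z-q)}q=\int_0^1\bigl(\psi'(z+u)-\psi'(z-qu)\bigr)\,\mathrm du\le c .$$

It follows that $\sum_{i\in B}\Psi(i\mid A)\le w\sigma+cqn_-$.

On the other hand, $\Psi(B\mid A)=\psi(z+w)-\psi(z)$. If $w\notin(0,1)$, this is at least $w\sigma$ by convexity. If $w\in(0,1)$, then $n_+\ge1$, so $1-w\le qn_-$. Concavity of $\psi(u)-cu^2/2$ then gives

$$\Psi(B\mid A)\ge w\sigma-\tfrac c2w(1-w)\ge w\sigma-cqn_- . \qquad ∎$$

**The instances.** Let $C$ be a uniformly random $k$-element set, where $1\le k\le d/4$ and $\delta_Gk\le1$. Given $q_F,q_G\in[4k/d,1]$ and $\tau_F,\tau_G>0$, define

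$$\psi_F(z)=\int_{-\infty}^z\min\Bigl\{1,\frac{\delta_F}{2q_F}(u-\tau_F)_+\Bigr\}\,\mathrm du,\qquad \psi_G(z)=\frac{\delta_G}{8q_G}(z-\tau_G)_+^2,$$

$$F(S)=|S|-\psi_F(z_{q_F}(S)),\qquad G(S)=|S|+\psi_G(z_{q_G}(S)).$$

Both functions vanish at $\emptyset$. Both equal $d$ at $V$, since $z_q(V)<0$ for $q\ge4k/d$. Each $z_q$ is uniquely maximized at $C$, so $C$ minimizes $H$. It is the only minimizer if $\psi_F$ or $\psi_G$ is strictly increasing near $k$. Also $G(C)\ge k\ge1$.

The marginal gains of $F$ are nonnegative for elements of $C$, and at least $1$ for the others. So $F$ is non-decreasing and $F(B\mid A)\ge|B\setminus C|$. Lemma 4, with $c=\delta_F/(2q_F)$, gives

$$\sum_{i\in B}F(i\mid A)\ge F(B\mid A)-\delta_F|B\setminus C|\ge\gamma_FF(B\mid A).$$

The marginal gains of $G$ are at least $1-q_G\psi_G'(k)\ge1-\delta_Gk/4\ge1/2$. So $G$ is non-decreasing. Lemma 4, with $c=\delta_G/(4q_G)$, gives

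$$G(B\mid A)\ge\sum_{i\in B}G(i\mid A)-\frac{\delta_G}2|B\setminus C|\ge\gamma_G\sum_{i\in B}G(i\mid A).$$

Thus every instance belongs to the required classes.

**Hiding $C$.** Fix $S$ and let $p=k/d$. Then $z_q(S)$ is a sum of $|S|$ draws without replacement. The expectation of a continuous convex function of such a sum is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence, for $\lambda>1$,

$$\mathbb E\,\lambda^{z_q(S)}\le\bigl(p\lambda+(1-p)\lambda^{-q}\bigr)^{|S|}.$$

The base is at most one for $q=4p$ and $\lambda=2$, because $2^{-q}\le1-q/2$. It equals one for $q=1$ and $\lambda=(1-p)/p$. Markov's inequality yields

$$\Pr[z_{4p}(S)>\tau]\le2^{-\tau},\qquad \Pr[z_1(S)>\tau]\le\Bigl(\frac p{1-p}\Bigr)^{\tau}. \tag{6}$$

Call $S$ *revealing* if $z_{q_F}(S)>\tau_F$ or $z_{q_G}(S)>\tau_G$. On all other sets, $F(S)=G(S)=|S|$.

Fix the random bits of an algorithm, and answer each of its queries $S$ by $|S|$. Its queries and output form at most $Q+1$ sets that do not depend on $C$. If none is revealing, the run on the true instance is identical, and its output has value zero. Averaging over the random bits gives

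$$\Pr[H(\hat S)<0]\le(Q+1)\max_S\Pr[S\text{ is revealing}]. \tag{7}$$

**Proof of Theorem 2.** Choose

$$k=\Bigl\lfloor\frac d{4(1+K_G)}\Bigr\rfloor,\qquad q_F=q_G=\frac{4k}d,\qquad \tau_F=\tau_G=\tau=\frac k{2(1+K_F)} .$$

These parameters are admissible: $P\le d/4$ gives $k\ge1$, and $\delta_Gk\le1/4$. Also $k\ge d/(8(1+K_G))$, so $\tau\ge d/(16P)$. Part 2 follows from (6) and (7).

For Part 1, take $S^*=C$. Since $\tau\le k/2$,

$$G(C)\ge k+\frac{K_G}{32k}\cdot\frac{k^2}4=k\Bigl(1+\frac{K_G}{128}\Bigr). \tag{8}$$

The coefficient in $\psi_F$ is $\delta_F/(2q_F)=K_F/(8k)$.

- If $K_F\le16$, integrating over $[\tau,\tau+k/2]$ gives $\psi_F(k)\ge kK_F/64$. So $F(C)\le k(1-K_F/64)$.
- If $K_F>16$, then $F(C)=\int_0^k(1-\psi_F')\le\tau+q_F/\delta_F\le4.5\,k/K_F$.

In both cases $F(C)\le k/(1+K_F/128)$. Together with (8), this proves Part 1. The last sentence of the theorem holds because $\psi_G=0$ when $\delta_G=0$, and likewise for $F$. ∎

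**Proof of Proposition 3.** Decreasing $\delta_G$ shrinks the class, so we may assume $\delta_G=1/\sqrt d$. Choose

$$k=\lfloor\sqrt d\rfloor,\qquad q_F=1,\qquad \tau_F=\tau,\qquad q_G=4k/d,\qquad \tau_G=k/2 .$$

As in (8), $G(C)\ge k\sqrt d/128\ge d/256$. Also $F(C)=\int_0^k(1-\psi_F')\le\tau+1/\delta_F$. This gives the stated $\rho$.

Since $(1-p)/p\ge\sqrt d-1\ge d^{1/3}$ and $k/2\ge\sqrt d/4$, the stated $\pi$ follows from (6) and (7). ∎

**Proof of Corollary 1.** The upper bounds are Theorem 1 and Proposition 2.

For the lower bounds, take an efficient algorithm with an $(a,b)$-guarantee, and run it with $\epsilon=b/4$ on one of the hard distributions. Since $F(V)+G(V)=2d$, it makes at most $Q=\mathrm{poly}(d)$ queries. We have $\mathbb EH(\hat S)\ge-\pi G(S^*)$, where $G(S^*)$ is the same for all instances. If $a/b\le\rho/2$, the guarantee gives

$$\mathbb EH(\hat S)\le-\tfrac b2G(S^*)+\tfrac b4\le-\tfrac b4G(S^*).$$

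Therefore $\pi<b/4$ forces $a/b>\rho/2$.

Fix a constant $c\ge1$ with $2(Q+1)d^{-c}<b/4$ for all large $d$. Because the classes are nested, we may apply Theorem 2 after decreasing $\delta_F$ and $\delta_G$ until $P$ becomes

$$P'=\min\Bigl\{P,\ \frac d{16c\log_2d}\Bigr\}.$$

Then $\pi<b/4$, and so $a/b>2^{-15}P'$. This proves the first two lower bounds.

For fixed $\gamma_F,\gamma_G<1$, raise them to $1/2$ if they are smaller, and apply Proposition 3 with $\tau=3c$. For large $d$ we again have $\pi<b/4$, and so $a/b=\Omega(d)$. ∎
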